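# The Sparsity Limit of Variance Profile Scaling for Weighted Degree-Corrected Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise variance profile scaling (SVPS), due to Liu and Li, selects the number of communities in a weighted network by comparing an eigenvalue of a rescaled adjacency matrix with $2+\epsilon$. For balanced models with a fixed number of communities and weights satisfying a Bernstein condition, it is known to be consistent at expected degrees of order $\log^6 n$ and above. We show that the true requirement over this class is of order $\log^2 n$, and we find the sharp constant.

Let $\kappa$ be the limit of the product of the Bernstein constant, the largest scaling factor and $\log n$. With SCORE clustering and degrees below $\log^6n$, the null statistic is asymptotically at most $2$ if $\kappa\le1$ and at most $\kappa+1/\kappa$ otherwise. Gamma weights attain this bound when many nodes have nearly the largest scaling factor. For gamma weights and degrees strictly between the orders $\log n$ and $\log^2n$, the estimate diverges for every clustering method and every constant threshold. We also determine the limit of the statistic for regular tails between exponential and Gaussian and, given the true partition, for light compound Poisson weights at logarithmic degree. In a homogeneous network with one community, Poisson and gamma weights with identical means and variances have critical degrees $\log n$ and $\log^2n$.

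## 1 INTRODUCTION

Most community detection algorithms take the number of communities as an input, so this number must be estimated first. For weighted networks, Liu and Li (2024) proposed an estimator that needs no likelihood. Their weighted degree-corrected stochastic block model (DCSBM) prescribes only the mean $M$ and the variance profile $V=\nu(M)$ of the adjacency matrix $A$. Their procedure, SVPS, estimates the diagonal matrix $\Psi=\operatorname{Diag}(\psi_i)$ that makes $\Psi V\Psi$ doubly stochastic. It then treats the eigenvalues of $\Psi^{1/2}A\Psi^{1/2}$ of size below $2+\epsilon$ as noise.

Let $d$ denote the order of the expected degrees. Liu and Li prove consistency for $d\ge\log^6n$ under a Bernstein condition on the weights. They point out that results for unweighted networks typically need only $d\ge C\log n$, attribute the extra logarithms to a truncation step, and ask whether these can be reduced. We show that four of the five extra logarithms can be removed and that the fifth cannot.

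The obstruction is a single heavy edge. The Bernstein condition with constant $R$ allows weights as large as $R\log n$, however sparse the network is. After scaling, such a weight can have size $\kappa=R\psi_{\max}\log n$, which is of order $\log n/\sqrt d$. Each endpoint of the edge is the root of a tree of light edges whose squared scaled weights sum to one at every node. On suitable radial vectors, the matrix therefore acts like an infinite path with unit weights and one central edge of weight $\kappa$. This path has norm $f(\kappa)$, where
$$
f(x)=2\quad(0\le x\le1),\qquad f(x)=x+1/x\quad(x\ge1).
$$

We make this heuristic exact for the balanced, fixed-rank models of Liu and Li, in the range $d\le\log^6n$ that their theorems leave open.

1. With SCORE clustering, SVPS is consistent for every $\epsilon>0$ if $\limsup R\psi_{\max}\log n\le1$. Gamma weights show that the constant $1$ cannot be raised. For tails like $\exp(-x^\beta)$ with $1\le\beta<2$, the transition occurs at $d\asymp(\log n)^{2/\beta}$ (Theorem 4.1 and Corollary 4.1).
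2. For gamma weights with $\log n\ll d\ll\log^2n$, the estimate diverges. This cannot be repaired by another clustering method, another constant threshold, or another variance function of linear order (Theorem 4.2).
3. For compound Poisson weights with jumps lighter than Gaussian, at degrees of order $\log n$ above the connectivity threshold, we compute the limit of the statistic fitted at the true partition (Theorem 4.3). In this regime the fitted scaling can succeed where the true scaling fails.

### 1.1 Related Work

Rank selection by scaling a variance profile goes back to Landa, Zhang and Kluger (2022). Liu and Li combine it with stepwise fitting of the DCSBM (Karrer and Newman, 2011). Their proof uses a norm bound of Latała, van Handel and Youssef (2018) and the nonsplitting property of Jin, Ke, Luo and Wang (2023). Theorem 4.2 shows that the underfitting case does not need that property.

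For homogeneous sparse matrices with bounded weights, Tikhomirov and Youssef (2021) and Alt, Ducatez and Knowles (2021) located the outliers at $d\asymp\log n$. Augeri and Basak (2023) treat sub-Gaussian weights at larger degrees, and Ganguly, Hiesmayr and Nam (2022) treat Weibull weights at constant degree. The scale $(\log n)^{2/\beta}$ also appears in the block diagonal examples of Geng, He, Liu and Zou (2026). For the normalized Laplacian of an Erdős–Rényi graph, Hoffman, Kahle and Paquette (2021) obtained the order of the nontrivial spectrum down to the connectivity threshold.

That one large entry $x$ produces an outlier $x+1/x$ was shown by Diaconu (2023) for dense matrices with polynomial tails. Han (2024) extended this to degrees growing faster than $(\log n)^{\log\log n}$, and left polylogarithmic degrees open (Remark 1.5 there). Theorem 4.1 reaches degrees $(\log n)^{2/\beta}$ for nonnegative weights, with an inhomogeneous profile and an estimated scaling.

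We borrow several tools. The nonbacktracking estimate is from Benaych-Georges, Bordenave and Knowles (2020). The quadratic form bound derived from it, and the radial test vectors, follow Alt, Ducatez and Knowles. Splitting edges into light and heavy ones is done by Ganguly et al. and by Han. We also use the IMS localization formula (Cycon et al., 1987) and the leave-one-out method of Abbe, Fan, Wang and Zhong (2020).

### 1.2 Organization of the Paper

Sections 2 and 3 recall the model and the procedure. Section 4 states the results, Section 5 works out examples, and Section 6 discusses their scope. The theorems are proved in the appendices.

## 2 WEIGHTED DEGREE-CORRECTED STOCHASTIC BLOCK MODELS

Let $A$ be a symmetric $n\times n$ matrix whose entries $A_{ij}\ge0$, $i\le j$, are independent. A map $\phi:[n]\to[K]$ divides the nodes into communities $\mathcal N_1,\dots,\mathcal N_K$. Given parameters $\theta_i>0$, a symmetric $K\times K$ matrix $B$ and a variance function $\nu$, the model requires
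$$
\mathbb EA_{ij}=M_{ij}=\theta_i\theta_jB_{\phi(i)\phi(j)},\qquad \operatorname{var}(A_{ij})=V_{ij}=\nu(M_{ij}).
$$
Write $d_i=\sum_jA_{ij}$, $d_i^*=\mathbb Ed_i$ and $d=n\theta_{\min}^2$. The population scaling factors are the unique positive solution of
$$
\psi_i\sum_jV_{ij}\psi_j=1,\qquad i\in[n]. \tag{1}
$$
Eigenvalues are ordered by decreasing absolute value. "W.h.p." means with probability tending to one.

## 3 METHODOLOGY

### 3.1 Stepwise Fitting

At step $m$, a clustering method produces labels $\hat\phi:[n]\to[m]$. Let $O_{kl}$ be the sum of $A_{ij}$ over $\hat\phi(i)=k$ and $\hat\phi(j)=l$, and let $O_k=\sum_lO_{kl}$. The fitted moments are
$$
\widehat M_{ij}=\frac{O_{\hat\phi(i)\hat\phi(j)}}{O_{\hat\phi(i)}O_{\hat\phi(j)}}\,d_id_j,\qquad \widehat V_{ij}=\nu(\widehat M_{ij}). \tag{2}
$$
The default method is SCORE (Jin, 2015). It takes the leading eigenvectors $u_1,\dots,u_m$ of $A$ and returns an optimal $m$-means partition of the points $(u_2(i),\dots,u_m(i))/u_1(i)$.

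### 3.2 Scaling and the Spectral Statistic

Let $\hat\psi$ be a positive solution of (1) with $\widehat V$ in place of $V$, and let $\widehat\Psi=\operatorname{Diag}(\hat\psi_i)$. For a fixed $\epsilon>0$, SVPS computes
$$
T_{n,m}=\big|\lambda_{m+1}(\widehat\Psi^{1/2}A\widehat\Psi^{1/2})\big|,\qquad \widehat K=\inf\{m:T_{n,m}<2+\epsilon\}.
$$
It is consistent if $\mathbb P(\widehat K=K)\to1$.

## 4 MAIN RESULTS

### 4.1 Assumptions

The first assumption is that of Liu and Li, with a different range of degrees.

**Assumption 1.** The number $K$, the matrix $B$ and constants $c_0\in(0,1)$ and $R>0$ are fixed, and the following hold.

- [Balancedness] $|\mathcal N_k|\ge c_0n$ and $\theta_{\min}\ge c_0\theta_{\max}$.
- [Sparseness] $c_0\log n\le d\le\log^6n$.
- [Connectivity] $B_{kk}=1$, $c_0\le B_{kl}\le1$ and $|\lambda_K(B)|\ge c_0$.
- [Variance function] $\nu$ is $1/c_0$-Lipschitz and $c_0\mu\le\nu(\mu)\le\mu/c_0$.
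- [Bernstein condition] $\mathbb E|A_{ij}-M_{ij}|^p\le\frac{p!}2R^{p-2}V_{ij}$ for all integers $p\ge2$.

For exact limits, we need the largest scaling factors to be shared by many nodes.

**Assumption 2.** For every $k$ and every fixed $u<1$, there are $n^{1-o(1)}$ nodes $i\in\mathcal N_k$ with $\psi_i\ge u\max_{j\in\mathcal N_k}\psi_j$.

This holds, for example, if within each community $\theta_i$ takes finitely many values, each on a positive fraction of the nodes.

**Definition 1.** Let $h:[1,\infty)\to(0,\infty)$ be continuous and increasing, with $h(x)/x^2$ nonincreasing. Suppose that for some $\beta\in[1,2)$ we have $h(tx)/h(x)\to t^\beta$ as $x\to\infty$, for all $t>0$. The weights have *tails at most $h$* if for every $\eta>0$ there is $x_0$ such that
$$
\mathbb P(A_{ij}>x)\le M_{ij}e^{-(1-\eta)h(x)}
$$
for all large $n$, all $i,j$ and all $x\ge x_0$. They have *tails exactly $h$* if the lower bound $M_{ij}e^{-(1+\eta)h(x)}$ also holds in the same sense. Put
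$$
w_n=h^{-1}(\log n)=(\log n)^{1/\beta+o(1)},\qquad \kappa_n=w_n\psi_{\max}.
$$

**Proposition 1.** Under Assumption 1 the weights have tails at most $h(x)=x/R$. Gamma weights with shape $M_{ij}/R\le1/4$ and scale $R$ have $\nu(\mu)=R\mu$, satisfy the Bernstein condition with this same $R$, and have tails exactly $x/R$.

*Proof.* Let $Z=|A_{ij}-M_{ij}|$ and $0<s<1/R$. Summing the moment bounds gives
$$
\mathbb E(e^{sZ}-1-sZ)\le \frac{s^2V_{ij}}{2(1-sR)}.
$$
Markov's inequality proves the first claim.

For a gamma variable with shape $a\le1/4$, the Bernstein condition is an equality at $p=2$. For $p\ge3$,
$$
\mathbb EZ^p\le\mathbb EA_{ij}^p+M_{ij}^p=aR^p\big[(a+1)\cdots(a+p-1)+a^{p-1}\big]\le aR^p\,p!/2 .
$$
The last inequality holds at $p=3$ and then follows by induction. Finally,
$$
\mathbb P(A_{ij}>x)=\Gamma(a)^{-1}\int_{x/R}^\infty t^{a-1}e^{-t}\,dt,
$$
where $\Gamma(a)^{-1}\asymp a$ and $t^{-1}\le t^{a-1}\le1$ for $t\ge1$. ∎

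### 4.2 The Sharp Threshold

**Theorem 4.1 (Null Case).** Suppose that Assumption 1 holds, the weights have tails at most $h$, and $\kappa_n\to\kappa\in[0,\infty)$. With SCORE clustering,
$$
T_{n,K}\le f(\kappa)+o_P(1).
$$
If the tails are exactly $h$ and Assumption 2 holds, then $T_{n,K}\to f(\kappa)$ in probability.

**Theorem 4.2 (Arbitrary Partitions).** Suppose that Assumption 1 holds and $d/\log n\to\infty$. Fix $m$. Allow in (2) any partition into at most $m$ classes, and any working variance function $\hat\nu$ with $c_0\mu\le\hat\nu(\mu)\le\mu/c_0$. There is $c_m>0$ such that w.h.p., simultaneously for all these choices, a scaling $\hat\psi$ exists and every such scaling satisfies:

(a) $T_{n,m}\ge c_m\sqrt d$, if $m<K$;

(b) $T_{n,m}\ge c_mw_n/\sqrt d$, if the weights have tails exactly $h$.

Taking $h(x)=x/R$, and passing to subsequences in part (a) below, we obtain the answer to the question of Liu and Li.

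**Corollary 4.1.** Let Assumption 1 hold.

(a) If $\limsup R\psi_{\max}\log n\le1$, then SVPS with SCORE is consistent for every fixed $\epsilon>0$. In particular, it suffices that
$$
\theta_{\min}\ge Rc_0^{-7/2}\,\frac{\log n}{\sqrt n}.
$$

(b) For the gamma weights of Proposition 1, suppose that Assumption 2 holds and $R\psi_{\max}\log n\to\kappa\in(1,\infty)$. Then SVPS with SCORE has $\widehat K>K$ w.h.p. whenever $\epsilon<\kappa+1/\kappa-2$.

(c) For the same weights, suppose that $\log n\ll d\ll\log^2n$. Then $\widehat K\to\infty$ in probability for every clustering method, every working variance function as in Theorem 4.2, and every fixed $\epsilon$.

### 4.3 Light Weights at Logarithmic Degree

When $d\asymp\log n$, the degrees no longer concentrate uniformly, so $\hat\psi$ is not uniformly close to $\psi$. The limit of the statistic then takes a different form.

For $i\in\mathcal N_k$, let $J_k$ be a random node with $\mathbb P(J_k=j)=M_{ij}/d_i^*$. This law depends only on $k$. Put $Z_{k,n}=\psi_{J_k}/\mathbb E\psi_{J_k}$.

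**Assumption 3.** Each $A_{ij}$ is a sum of $N_{ij}\sim\operatorname{Poisson}(M_{ij})$ independent copies of a fixed variable $W>0$, where $\mathbb EW=1$ and $\mathbb Ee^{tW^2}<\infty$ for all $t$. For each $k$, $Z_{k,n}$ converges in law to some $Z_k$, and
$$
\min_{i\in\mathcal N_k}d_i^*/\log n\to b_k\in(1,\infty).
$$

Here $\nu(\mu)=\gamma\mu$ with $\gamma=\mathbb EW^2$. Poisson weights correspond to $W=1$. With $W$ independent of $Z_k$, define
$$
I_k(a)=1-\inf_{t\ge0}\mathbb E\exp\{tW(WZ_k/\gamma-a)\},\qquad a_*=\sup\{a\ge1:\min_kb_kI_k(a)<1\}.
$$
Each $I_k$ is nondecreasing, vanishes at $1$ and tends to $1$ at infinity. Hence $1\le a_*<\infty$.

**Theorem 4.3 (Logarithmic Degree).** Suppose that Assumptions 1–3 hold and that the partition used at step $K$ is w.h.p. the true one, as is automatic for $K=1$. Then
$$
T_{n,K}\to f\big(\sqrt{a_*-1}\big)\quad\text{in probability}.
$$
The limit equals $2$ if and only if $b_k\lim_{a\downarrow2}I_k(a)\ge1$ for every $k$.

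## 5 EXAMPLES

Every law below satisfies $\mathbb Ee^{sA_{ij}}-1\le CM_{ij}$ for some $s>0$. This gives $\mathbb EA_{ij}^p\le Cp!s^{-p}M_{ij}$, and hence the Bernstein condition for some $R$.

### 5.1 Homogeneous Networks

Let $K=1$ and $M_{ij}=\mu=d/n$, so that $\psi_i=(n\nu(\mu))^{-1/2}$.

| Weights | $\nu(\mu)$ near $0$ | Critical degree $d_*$ |
|---|---|---|
| Poisson | $\mu$ | $\log n$ |
| Gamma with scale $1$ | $\mu$ | $\log^2n$ |
| Negative binomial, fixed $\gamma>1$ | $\gamma\mu$ | $\gamma^{-1}\big(\log n/\log\frac{\gamma}{\gamma-1}\big)^2$ |
| Bernoulli times Weibull, $1\le\beta<2$ | $\gamma\mu-\mu^2$ | $\gamma^{-1}(\log n)^{2/\beta}$ |

In the third row, the mass at an integer $x\ge1$ is $\mu(1-1/\gamma)^x$ times a factor between $c/x$ and $C$. In the fourth, the nonzero weights have tail $e^{-x^\beta}$, and $\gamma=\Gamma(1+2/\beta)/\Gamma(1+1/\beta)$.

Let $d=bd_*$. In the last three rows, Theorem 4.1 shows that $T_{n,1}$ tends to $2$ for $b\ge1$ and to $\sqrt b+1/\sqrt b$ for $b<1$. In the first row, Theorem 4.3 gives $T_{n,1}\to2$ for $b>1$, while for $b<1$ there are w.h.p. isolated nodes and no scaling exists. The first two rows have the same mean matrix and the same variance function, so they are the same weighted DCSBM.

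The Poisson matrix differs w.h.p. from an Erdős–Rényi adjacency matrix by a matrix of bounded norm. With the *true* scaling, it therefore has outliers for $b<1/(\log4-1)\approx2.59$ (Tikhomirov and Youssef, 2021; Alt, Ducatez and Knowles, 2021). Between $1$ and this value, SVPS succeeds because its scaling is estimated.

### 5.2 Heterogeneous Poisson Networks

For Poisson weights and $K=1$, we have $Z_{1,n}=\bar\theta/\theta_{J_1}$, where $\bar\theta$ is the mean of the $\theta_i$. If $\theta_{\min}\ge\bar\theta/2$, the limit in Theorem 4.3 is $2$ for every $b_1>1$.

Stronger heterogeneity raises the threshold. Suppose half the nodes have parameter $\theta$ and half have $5\theta$. Then
$$
I_1(2)=1-\inf_{t\ge0}\big(\tfrac16e^t+\tfrac56e^{-7t/5}\big)=1-2\cdot7^{-7/12}.
$$
The critical value of the smallest expected degree is thus about $2.80\log n$.

## 6 DISCUSSION

The $\log^2n$ barrier belongs to the procedure and is not information-theoretic. For $d\gg\log n$, the bounds (A.1) and (A.2) below show that $K$ is w.h.p. the number of eigenvalues of $A$ exceeding $\bar d^{3/4}\log^{1/4}n$ in size, where $\bar d$ is the mean degree. What fails below $\log^2n$ is the principle that two moments determine the edge of the noise spectrum.

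Some cases remain open. Exactly Gaussian tails fall between Theorems 4.1 and 4.3. For $K\ge2$ at logarithmic degree, we have analysed only the null statistic at the true partition. We have also kept the balancedness condition throughout.

## References

- Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.
- Alt, J., Ducatez, R. and Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49. arXiv:1905.03243.
- Augeri, F. and Basak, A. (2023). Large deviations of the largest eigenvalue of supercritical sparse Wigner matrices. arXiv:2304.13364.
- Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56. arXiv:1704.02945.
- Cycon, H., Froese, R., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.
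- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Diaconu, S. (2023). More limiting distributions for eigenvalues of Wigner matrices. *Ann. Probab.* 51.
- Ganguly, S., Hiesmayr, E. and Nam, K. (2022). Spectral large deviations of sparse random matrices. arXiv:2206.06954.
- Geng, R., He, Z., Liu, D.-Z. and Zou, G. (2026). BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
- Han, Y. (2024). Deformed Fréchet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.
- Hoffman, C., Kahle, M. and Paquette, E. (2021). Spectral gaps of random graphs and applications. *Int. Math. Res. Not.* arXiv:1201.0425.
- Hopf, E. (1963). An inequality for positive linear integral operators. *J. Math. Mech.* 12.
- Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.* 43.
- Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.* 118.
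- Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.
- Landa, B. (2022). Scaling positive random matrices: concentration and asymptotic convergence. *Electron. Commun. Probab.* 27.
- Landa, B., Zhang, T. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4.
- Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- Liu, Y. and Li, X. (2024). Selecting the number of communities for weighted degree-corrected stochastic block models. arXiv:2406.05340.
- Tikhomirov, K. and Youssef, P. (2021). Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

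Appendix A controls the fitted scaling and reduces the statistic to norms of trees. Appendix B proves the three theorems. Appendix C proves exact recovery by SCORE.

Assumption 1 is in force throughout. Positive constants $c,C$ may depend on fixed parameters and may change between lines. We write $X_{\mathcal S}$ for the principal submatrix of $X$ on $\mathcal S$, and $\rho_n=\sqrt{\log n/d}$.

## A SUPPORTING LEMMAS

**Lemma A.1 (Landa, 2022; Tropp, 2012, Theorem 6.2).**

(i) For a symmetric $V$ with positive entries, (1) has a unique positive solution, and
$$
\sqrt{V_{\min}}/V_{\max}\le\sqrt n\,\psi_i\le\sqrt{V_{\max}}/V_{\min}.
$$

(ii) Let $\xi_l$ be independent and centered, with $\mathbb E|\xi_l|^p\le\frac{p!}2b^{p-2}v_l$ for integers $p\ge2$. Let $Q_l$ be fixed symmetric $D\times D$ matrices of norm at most $1$, and put $v=\|\sum_l v_lQ_l^2\|$. Then
$$
\mathbb P\Big(\Big\|\sum_l\xi_lQ_l\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2(v+bt)}\Big).
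$$

By symmetric dilation, (ii) also covers vectors $Q_l\in\mathbb R^{D-1}$, with $v=\sum_lv_l\|Q_l\|^2$.

We have $M_{ij}\asymp V_{ij}\asymp d/n$. Also $M=ZBZ^\top$, where $Z$ has orthogonal columns of squared length at least $c_0d$. With (i) and the Bernstein condition, this gives
$$
cd^{-1/2}\le\psi_i\le c_0^{-7/2}d^{-1/2},\qquad|\lambda_K(M)|\ge c_0^2d,\qquad\mathbb EA_{ij}^p\le C_pM_{ij}. \tag{A.1}
$$
By (ii), w.h.p.
$$
\|A-M\|+\max_i|d_i-d_i^*|\le C\rho_nd. \tag{A.2}
$$

**Lemma A.2 (The true partition).** Fit (2) with the true partition.

(a) If $\rho_n\to0$, then $\hat\psi_i=(1+o_P(1))\psi_i$ uniformly in $i$.

(b) If $\nu$ is linear and $\min_id_i>0$ w.h.p., then $\hat\psi_i=(1+o_P(1))\psi_id_i^*/d_i$ uniformly in $i$.

*Proof.* Formula (2) returns $M$ when applied to $M$, and $O_{kl}/\mathbb EO_{kl}\to1$ in probability by Chebyshev's inequality. Hence, uniformly in $i,j$,
$$
\widehat M_{ij}=(1+o_P(1))M_{ij}\frac{d_id_j}{d_i^*d_j^*}.
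$$
Take $x_i=\psi_i$ in case (a) and $x_i=\psi_id_i^*/d_i$ in case (b). Then
$$
P_{ij}:=x_ix_j\widehat V_{ij}=(1+o_P(1))\psi_i\psi_jV_{ij}.
$$
In case (a) this uses (A.2) and the Lipschitz property of $\nu$. So w.h.p. $P_{ij}\ge c/n$, and the row sums of $P$ are within $\delta=o(1)$ of $1$.

The vector $y_i=\hat\psi_i/x_i$ solves $y_i(Py)_i=1$. Let $y_+$, $y_-$ and $\bar y$ be its maximum, minimum and mean. The equations at a maximizer and a minimizer give
$$
(1-\delta)y_+y_-+cy_+(\bar y-y_-)\le1\le(1+\delta)y_+y_--cy_-(y_+-\bar y).
$$
Thus $c\bar y(y_+-y_-)\le2\delta y_+y_-$, and so $1-y_-/y_+\le2\delta/c$. The equations then force $y_\pm\to1$. ∎

**Lemma A.3 (Arbitrary partitions).** In the setting of Theorem 4.2, w.h.p. every fit has a scaling, and every such scaling satisfies $C_m^{-1}\le\sqrt d\,\hat\psi_i\le C_m$.

*Proof.* Work on the event (A.2). Put $Q_{ij}=\mathbf 1\{\hat\phi(i)=\hat\phi(j)\}\,d_j/O_{\hat\phi(j)}$, so that $\widehat M=Q^\top AQ$. The row and column sums of $Q$ are of order one, so $\|Q\|\le C$. For $0\le s\le d/n$, define
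$$
F=\frac{Q^\top MQ+s\mathbf 1\mathbf 1^\top}d,\qquad E=\frac{Q^\top(A-M)Q}d,\qquad P=F+E .
$$
The entries of $F$ are of order $1/n$. The matrix $P$ is symmetric and nonnegative, with row sums $(d_i+ns)/d\asymp1$. Hence the maximal absolute row sum $\|E\|_\infty$ is bounded.

The symmetric matrix $E$ has rank at most $m$ and norm $O(\rho_n)$. So $E\prod_{l=1}^m(E-e_lI)=0$ for some numbers $e_l=O(\rho_n)$. Expanding this identity gives $\|E^{m+1}\|_\infty\le C_m\rho_n$, and therefore
$$
\|E^{2m}\|_\infty\le C_m\rho_n .
$$

Let $y/\sqrt d$ be a positive scaling of $\widehat V+s\mathbf 1\mathbf 1^\top$. Then $c_0\le y_i(Py)_i\le1/c_0$. By Cauchy–Schwarz, $(Py)_i\,(P(1/y))_i\ge c$. Entrywise, we obtain
$$
y\le C/(Py)\le CP(1/y)\le CP^2y,
$$
and hence $y\le C_mP^{2m}y$. Now use the identity
$$
P^{2m}=E^{2m}+\sum_{j=0}^{2m-1}E^jFP^{2m-1-j}.
$$
Every entry of $FP^ky$ is at most $C^{k+1}\bar y$. Thus $y_{\max}\le C_m\rho_ny_{\max}+C_m\bar y$, so $y_{\max}\le C_m\bar y$. Next,
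$$
n/c_0\ge y^\top Py\ge cn\bar y^2-C\rho_nny_{\max}^2 ,
$$
which gives $\bar y\le C$. Therefore $y\le C_m$, and also $1/y\le CPy\le C_m$.

The case $s=0$ gives the stated bounds. For $s>0$ a scaling exists by Lemma A.1(i). The bounds are uniform in $s$, so a limit point as $s\downarrow0$ is a scaling of $\widehat V$. ∎

The next lemma is an inhomogeneous form of Proposition 6.1 of Alt, Ducatez and Knowles (2021).

**Lemma A.4.** For each $\eta\in(0,1)$ there is $\delta_0(\eta)>0$ with the following property. Let $H$ be symmetric with independent centered upper triangular entries. Suppose that $|H_{ij}|\le\delta_0(\eta)$, $\mathbb EH_{ij}^2\le C/n$ and $\max_i\sum_j\mathbb EH_{ij}^2\le1+o(1)$. Then w.h.p.
$$
\pm H\preceq(1+\eta)I+\operatorname{Diag}\Big(\sum_jH_{ij}^2\Big).
$$

*Proof.* We use two results of Benaych-Georges, Bordenave and Knowles (2020) about the nonbacktracking matrix $\mathcal B_{(i,j),(k,l)}=H_{kl}\mathbf 1\{j=k,\ i\ne l\}$.

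Their Theorem 2.5 assumes that the variances are at most $C_1/n$ and have row sums at most $1$, and that $|H_{ij}|\le1/q$ with $2\le q\le n^{1/13}C_1^{-1/12}$. It states that the spectral radius of $\mathcal B$ is at least $1+t$ with probability at most $Cn^{3-cq\log(1+t)}$, where $c,C$ are universal. Apply it to $H/(1+\eta/4)$ with $t=\eta/4$ and $q=1/\delta_0$. For small enough $\delta_0\le\eta$, the spectral radius of $\mathcal B$ is w.h.p. below $1+\eta$.

Their Lemma 4.1 states that $\lambda>\max|H_{ij}|$ is an eigenvalue of $\mathcal B$ exactly when
$$
I+\operatorname{Diag}\Big(\sum_j\frac{H_{ij}^2}{\lambda^2-H_{ij}^2}\Big)-\Big(\frac{\lambda H_{ij}}{\lambda^2-H_{ij}^2}\Big)_{ij}
$$
is singular. This matrix tends to $I$ as $\lambda\to\infty$, so by continuity it is positive definite at $\lambda=1+\eta$. Multiply it by $\lambda$. The last term becomes $H$ plus the matrix with entries $H_{ij}^3/(\lambda^2-H_{ij}^2)$. Bounding the latter by the diagonal matrix of its absolute row sums gives
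$$
H\preceq\lambda I+\operatorname{Diag}\Big(\sum_j\frac{H_{ij}^2}{\lambda-|H_{ij}|}\Big).
$$
Since $\lambda-|H_{ij}|\ge1$, the bound follows. The same argument applies to $-H$. ∎

For a graph $G$ on $[n]$ and a set $U$ of exceptional nodes, let $U_r$ be the set of nodes within distance $r$ of $U$. Loops count as cycles.

**Lemma A.5 (Exceptional nodes lie in trees).** Let $G$ and $U$ be random, and let $\Omega$ be an event that holds w.h.p. Let $1\le np\le\log^Cn$, and fix $\sigma\in(0,1)$. Suppose that for large $n$, uniformly over graphs $G'$ of any bounded size and nonempty sets $\mathcal S$ of their nodes,
$$
\mathbb P(\Omega,\ G'\subset G,\ \mathcal S\subset U)\le p^{e(G')}n^{-\sigma|\mathcal S|}, \tag{A.3}
$$
where $e(G')$ is the number of edges. Then for every fixed $r$, w.h.p. $|U_r|\le n^{1-\sigma/2}$, the induced graph $G[U_r]$ is a forest, and each of its trees contains at most $N_0=\lceil1/\sigma\rceil$ nodes of $U$.

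*Proof.* All counts are made on $\Omega$. Counting paths that end in $U$ bounds the mean of $|U_r|$ by $n^{1-\sigma+o(1)}$. Markov's inequality gives the first claim.

Within a component of $G[U_r]$, the nodes of $U$ are connected by steps of length at most $2r+1$. If there are more than $N_0$ of them, some tree with at most $(2r+1)N_0$ edges contains $N_0+1$ of them. The expected number of such trees is at most $n^{1-\sigma(N_0+1)+o(1)}\to0$.

So w.h.p. all components have bounded diameter. Suppose one is not a tree. A breadth-first tree from a node of $U$, with one further edge, then contains a bounded subgraph that meets $U$ and has as many edges as nodes. The expected number of these is at most $n^{-\sigma+o(1)}$. ∎

**Lemma A.6 (Reduction to neighbourhoods).** Fix $\eta\in(0,1/10)$ and $r\ge2$. Take deterministic cutoffs
$$
0\le\zeta\le\log^{-2}n,\qquad \log^{1/4}n\le\ell\le\delta_0(\eta)/\psi_{\max}.
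$$
Let $G$ consist of the pairs with $A_{ij}>\zeta$. Put $A^G_{ij}=A_{ij}\mathbf 1\{A_{ij}>\zeta\}$ and $Y=\widehat\Psi^{1/2}A^G\widehat\Psi^{1/2}$. Suppose that w.h.p. $\hat\psi_i\le C\psi_i$ for all $i$, $|U_r|\le n^{1-c}$, and every $i\notin U$ satisfies
$$
\max_jA_{ij}\le\ell,\qquad\hat\psi_i\le(1+2\eta)\psi_i,\qquad\sum_j\psi_i\psi_j(A^G_{ij})^2\le1+2\eta .
$$
Let $t_1\ge t_2\ge\cdots$ be the norms of $Y$ on the components of $G[U_r]$, followed by zeros. Then w.h.p.
$$
t_{K+1}-\eta\le T_{n,K}\le(1+2r^{-2})\max(2,t_1)+10\eta .
$$

*Proof.* Let $A^0=A-A^G$. Its entries are at most $\zeta$ and have variances at most $\zeta M_{ij}$. By Lemma A.1(ii), w.h.p. $\|A^0-\mathbb EA^0\|=o(\sqrt d)$.

We also use the following fact. A matrix with entries $O(\sqrt d/n)$ that is supported on the rows and columns of $U_r$ has Frobenius norm $O(\sqrt{d|U_r|/n})=o(1)$.

*Lower bound.* By these two facts, the restriction of $\widehat\Psi^{1/2}A\widehat\Psi^{1/2}$ to $U_r$ is within $o(1)$ of $Y_{U_r}$. The latter is block diagonal and nonnegative, so the norm of each block is an eigenvalue. Cauchy interlacing gives the bound.

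*Upper bound.* Put $F=\widehat\Psi^{1/2}(\mathbb EA^G)\widehat\Psi^{1/2}$ and $X=Y-F$. Since $M$ has rank $K$, we have $T_{n,K}\le\|X\|+o(1)$.

Let $A'_{ij}=A_{ij}\mathbf 1\{\zeta<A_{ij}\le\ell\}$ and $H=\Psi^{1/2}(A'-\mathbb EA')\Psi^{1/2}$. Lemma A.4 applies by (1), because $\operatorname{var}(A'_{ij})\le V_{ij}+M_{ij}^2$. Restricting its conclusion to $U^c$ gives $\|H_{U^c}\|\le2+3\eta+o(1)$.

On $U^c$ we have $A^G=A'$. By (A.1) with $p=14$,
$$
\|\mathbb EA^G-\mathbb EA'\|\le Cd\ell^{-13}=o(\sqrt d).
$$
Passing from $\Psi$ to $\widehat\Psi$ costs a factor at most $1+2\eta$. Hence $\|X_{U^c}\|\le2+8\eta$.

Let $\omega_i=\frac\pi2\min(1,\operatorname{dist}(i,U)/r)$, $D_1=\operatorname{Diag}(\cos\omega_i)$ and $D_2=\operatorname{Diag}(\sin\omega_i)$. With $\circ$ the entrywise product,
$$
X=D_1XD_1+D_2XD_2+X\circ\Gamma,\qquad\Gamma_{ij}=1-\cos(\omega_i-\omega_j).
$$
Since $D_1^2+D_2^2=I$, the sum of the first two terms has norm at most $\max(\|X_{U_r}\|,\|X_{U^c}\|)$. The Frobenius bound gives $\|X_{U_r}\|\le t_1+o(1)$ and $\|F\circ\Gamma\|=o(1)$.

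On an edge of $G$ we have $0\le\Gamma_{ij}\le2r^{-2}$, and $\Gamma_{ij}=0$ unless both ends are in $U_r$. As $Y$ is nonnegative, $\|Y\circ\Gamma\|\le2r^{-2}t_1$. Adding these bounds proves the claim. ∎

**Lemma A.7 (Norms of the trees).** Let $\mathcal T$ be a tree component of $G[U_r]$ containing at most $N_0$ nodes of $U$. Write $Y_{\mathcal T}=S+L$, where $S$ and $L$ are symmetric and nonnegative, $L$ is supported on $U\times U$, and $S_{ij}\le\delta$. Put $\alpha_i=\sum_jS_{ij}^2$. Suppose that $\eta\le1/4$, that $(N_0+1)\delta^2\le\eta^2$, and that $|\alpha_i-1|\le\eta$ on $\mathcal T\cap(U_{r-1}\setminus U)$.

(a) For every $\lambda\ge1$,
$$
\|Y_{\mathcal T}\|\le\max\Big\{f(\lambda),\ \|L\|+\lambda^{-1}\max_{i\in U\cap\mathcal T}\alpha_i\Big\}+3\eta .
$$

(b) If some $o\in U\cap\mathcal T$ has $\alpha_o\ge(1-\eta)a$ with $a\ge1$, then $\|Y_{\mathcal T}\|\ge(1-2\eta)f(\sqrt{a-1})-o_r(1)$.

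(c) If adjacent nodes $o,o'\in U\cap\mathcal T$ have $L_{oo'}\ge x\ge0$ and $\alpha_o,\alpha_{o'}\ge1-\eta$, then $\|Y_{\mathcal T}\|\ge(1-2\eta)f(x)-o_r(1)$.

The error $o_r(1)$ depends only on $r$ and on $a$ or $x$, and tends to zero as $r\to\infty$.

*Proof.* (a) Give each node outside $U$ a parent one step closer to $U$. Exactly $|U\cap\mathcal T|-1$ edges are not parent edges. The part of $S$ on them has Frobenius norm at most $\sqrt{2N_0}\,\delta\le2\eta$. For a child $j$ of $i$, use
$$
2S_{ij}z_iz_j\le\lambda z_j^2+\lambda^{-1}S_{ij}^2z_i^2 .
$$
Nodes of $U$ have no parent, and nodes at distance $r$ have no children. Summing gives, for a unit vector $z$,
$$
z^\top Y_{\mathcal T}z\le\sum_{i\notin U}\Big(\lambda+\frac{1+\eta}\lambda\Big)z_i^2+\sum_{i\in U}\Big(\|L\|+\frac{\alpha_i}\lambda\Big)z_i^2+2\eta .
$$
The norm of a nonnegative symmetric matrix is its largest eigenvalue, so (a) follows.

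(b) Now root $\mathcal T$ at $o$. Keep the nodes of depth at most $r$ that are reached without meeting $U$ again. Let $\alpha_i'$ be the sum of $S_{ij}^2$ over the kept children of $i$. A kept node of depth less than $r$ loses at most $N_0+1$ neighbours. Hence $\alpha'_i\ge1-2\eta$ and $\alpha_o'\ge(1-2\eta)a$.

Let $v_0$ be the indicator of $o$. Define $v_{k+1}$ on the kept nodes of depth $k+1$ by
$$
v_{k+1}(j)=v_k(i)S_{ij}/\sqrt{\alpha_i'},
$$
where $i$ is the parent of $j$. These vectors are nonnegative and orthonormal, and $v_k^\top Yv_{k+1}=\sum_iv_k(i)^2\sqrt{\alpha_i'}$. So the compression of $Y$ to their span dominates, entrywise, $1-2\eta$ times the path with weights $\sqrt a,1,\dots,1$.

As $r\to\infty$, the norm of this path has a limit that is at least $2$. For $a>2$, put $s=(a-1)^{-1/2}$. The infinite path has the square-summable eigenvector $(a^{-1/2},s,s^2,\dots)$, with eigenvalue $s+1/s=f(\sqrt{a-1})$. Truncating this vector proves (b).

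(c) Apply the same construction at $o$ and at $o'$. The two kept subtrees are disjoint. We obtain a two-sided path with central weight $x$ and all other weights $1$. Its limiting norm is at least $2$. For $x>1$, the vector $(\dots,x^{-1},1,1,x^{-1},\dots)$ is an eigenvector of the infinite path with eigenvalue $x+1/x$. ∎

**Lemma A.8 (Exact recovery).** If $d/\log n\to\infty$, then SCORE with $m=K$ returns the true partition w.h.p.

The proof is in Appendix C.

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 4.1

Since $\kappa_n$ is bounded, $d\ge cw_n^2\gg\log n$. Lemmas A.8 and A.2(a) give $\hat\psi_i=(1+o_P(1))\psi_i$ uniformly.

Fix $\eta\in(0,1/10)$ and $r\ge2$, and put $\bar\kappa=\kappa+1$. Because $\beta<2$, we can choose $\tau\in(0,1/2)$ with
$$
\tau\bar\kappa\le\delta_0(\eta),\qquad 40\,\bar\kappa^2\tau^{2-\beta}\le\eta^2. \tag{B.1}
$$
Use the cutoffs $\zeta=\log^{-2}n$ and $\ell=\tau w_n$. Call a pair *heavy* if $A_{ij}>\ell$, and let $U$ be the set of endpoints of heavy pairs. Let $L$ be the part of $Y$ on heavy pairs, and let $S=Y-L$.

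**Step 1: the light rows.** Put
$$
A'_{ij}=A_{ij}\mathbf 1\{\zeta<A_{ij}\le\ell\},\qquad q_i=\sum_j\psi_i\psi_j(A'_{ij})^2.
$$
The two truncations remove at most $(\zeta+C\ell^{-2})M_{ij}$ from $\mathbb EA_{ij}^2$. Thus $\mathbb Eq_i=1+o(1)$ by (1).

Let $s=h(\ell)/(4\ell^2)$, which tends to zero. We claim that
$$
\mathbb E\big[(A'_{ij})^4e^{s(A'_{ij})^2}\big]\le CM_{ij}.
$$
Choose $x_0\ge1$ so that $\mathbb P(A_{ij}>x)\le M_{ij}e^{-3h(x)/4}$ for $x\ge x_0$. Below $x_0$, the integrand is at most $CA_{ij}$. For $x_0<x\le\ell$, monotonicity of $h(x)/x^2$ gives $sx^2\le h(x)/4$, so $x^4e^{sx^2}\le Ce^{h(x)/2}$. Integrating against the tail bound proves the claim.

Consequently, for $|t|\le s$,
$$
\mathbb Ee^{t(A'_{ij})^2}\le\exp\big(t\,\mathbb E(A'_{ij})^2+Cs^2M_{ij}\big).
$$
Take $t=\pm s\psi_i\psi_j/\psi_{\max}^2$ and apply Chernoff's bound:
$$
\mathbb P(|q_i-\mathbb Eq_i|>\eta/3)\le2\exp\Big(-\frac{s\eta}{3\psi_{\max}^2}+Cs^2d\Big)\le2\exp\Big(-\frac{s\eta}{4\psi_{\max}^2}\Big).
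$$
For large $n$,
$$
\frac s{\psi_{\max}^2}=\frac{h(\tau w_n)}{4\tau^2\kappa_n^2}\ge\frac{\tau^{\beta-2}\log n}{5\bar\kappa^2}.
$$
By (B.1), the probability is therefore at most $2n^{-2}$. Hence w.h.p. both $q_i$ and $\sum_jS_{ij}^2$ are within $\eta$ of $1$ for every $i$.

**Step 2: the forest.** Let $p=M_{\max}/\zeta$. A pair lies in $G$ with probability at most $p$, and is heavy with probability at most $pn^{-\tau^\beta/2}$.

If $\mathcal S\subset U$, there is a set $\mathcal F$ of heavy pairs, each meeting $\mathcal S$, with $|\mathcal S|/2\le|\mathcal F|\le|\mathcal S|$. For a given $\mathcal F$,
$$
\mathbb P(G'\subset G,\ \text{all pairs in }\mathcal F\text{ are heavy})\le p^{e(G')}p^{|\mathcal F\setminus G'|}n^{-\tau^\beta|\mathcal S|/4}.
$$
There are at most $n|\mathcal S|$ choices for each pair outside $G'$. Summing over $\mathcal F$ therefore costs only a power of $\log n$, and (A.3) holds with $\sigma=\tau^\beta/5$.

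Lemma A.5 now applies with $N_0+1\le7\tau^{-\beta}$. W.h.p. the entries of $S$ are at most $\delta=\tau\bar\kappa$, and $(N_0+1)\delta^2\le\eta^2$ by (B.1). All hypotheses of Lemmas A.6 and A.7 thus hold w.h.p.

**Step 3: the heavy edges.** Each component of the graph of heavy pairs is a tree with $k<N_0$ edges. We claim that w.h.p. every such tree satisfies
$$
\sum_e(A_e/w_n)^\beta\le1+\eta .
$$
If this fails, cap each summand at $2$ and round it strictly down to a sufficiently fine fixed grid. This gives numbers $y_e>0$ from a fixed finite set, with $\sum_ey_e\ge1+\eta/2$ and $A_e>y_e^{1/\beta}w_n$. The last event has probability at most $n^{-1-y_e+o(1)}$. The expected number of such trees is at most
$$
n^{k+1}n^{-k-1-\eta/2+o(1)}\to0,
$$
which proves the claim.

A weighted tree has a symmetric spectrum, so its norm is at most $(\sum_eA_e^2)^{1/2}$. This is at most $(\sum_eA_e^\beta)^{1/\beta}$ because $\beta\le2$. Hence w.h.p. $\|L\|\le\kappa+\eta\bar\kappa$.

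Lemma A.7(a) with $\lambda=\max(1,\kappa+\eta\bar\kappa)$ gives $t_1\le f(\kappa+\eta\bar\kappa)+4\eta$. Apply Lemma A.6, and let $r\to\infty$ and $\eta\to0$. This proves the upper bound.

**Step 4: the lower bound.** Fix $u\in(1/2,1)$. By Assumption 2, there are $n^{1-o(1)}$ nodes with $\psi_i\ge u\psi_{\max}$. The number of pairs among them with $A_{ij}>uw_n$ is a sum of independent indicators with mean at least $n^{1-u^\beta-o(1)}$. It therefore tends to infinity in probability.

Each such pair has $L_{ij}\ge u^3\kappa$, and each tree contains fewer than $N_0$ of them. So Lemma A.7(c) applies to at least $K+1$ trees. By Lemma A.6, w.h.p.
$$
T_{n,K}\ge(1-2\eta)f(u^3\kappa)-o_r(1)-\eta .
$$
Let $r\to\infty$, $\eta\to0$ and $u\to1$. ∎

### B.2 Proof of Theorem 4.2

Lemma A.3 gives existence of the scaling and
$$
T_{n,m}\ge\hat\psi_{\min}|\lambda_{m+1}(A)|\ge C_m^{-1}d^{-1/2}|\lambda_{m+1}(A)|.
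$$
For $m<K$, (A.1) and (A.2) give $|\lambda_{m+1}(A)|\ge cd$. This proves (a).

For (b), split the nodes into $m+1$ fixed groups of nearly equal size. Reveal only the off-diagonal entries within each group. The expected number of entries above $w_n/2$ in a group is at least $n^{1-2^{-\beta}-o(1)}$, so w.h.p. each group contains one. Select one such pair from each group.

All other entries among the $2m+2$ selected nodes are unrevealed, and their sum has conditional mean $O(d/n)$. The principal submatrix on these nodes thus has $m+1$ eigenvalues above $w_n/2-o_P(1)$. Interlacing gives $|\lambda_{m+1}(A)|\ge w_n/3$ w.h.p. ∎

### B.3 Proof of Theorem 4.3

View the network as a multigraph. A node $i\in\mathcal N_k$ has a $\operatorname{Poisson}(d_i^*)$ number of edges $e$. Each has an independent weight $W_e$ and an independent other endpoint $j(e)$ distributed as $J_k$. Put $Z_e=\psi_{j(e)}/\mathbb E\psi_{J_k}$. By (1), $\psi_id_i^*=1/(\gamma\mathbb E\psi_{J_k})$. Define
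$$
q_i=\sum_e\psi_i\psi_{j(e)}W_e^2=\frac1{\gamma d_i^*}\sum_eW_e^2Z_e,\qquad a_i=\frac{q_id_i^*}{d_i}.
$$
Then $\mathbb Eq_i=1$. Write $\xi_a=W(WZ_k/\gamma-a)$, and let $\xi_{a,e}$ be the same expression in $(W_e,Z_e)$. For $d_i>0$, the sign of $a_i-a$ is the sign of $\sum_e\xi_{a,e}$. Since the $Z_e$ are bounded, for every real $t$,
$$
\frac1{d_i^*}\log\mathbb E\exp\Big(t\sum_e\xi_{a,e}\Big)\to\Lambda(t):=\mathbb Ee^{t\xi_a}-1. \tag{B.2}
$$

**Step 1: the degrees.** Chernoff's bound gives
$$
\mathbb P(d_i\le c\log n)\le\exp\big(tc\log n-d_i^*(1-\mathbb Ee^{-tW})\big).
$$
Since $b_k>1$, this is $o(1/n)$ if we take $t$ large and then $c$ small. By Lemma A.2(b), w.h.p. and uniformly in $i$,
$$
\hat\psi_i=(1+o(1))\psi_id_i^*/d_i\le C\psi_i. \tag{B.3}
$$

**Step 2: for $a>a_*$, w.h.p. $\max_ia_i<a$.** Take $a'\in(a_*,a)$, so that $b_kI_k(a')\ge1$ for every $k$. Note that $\mathbb E\xi_{a'}=1-a'<0$.

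If $\mathbb P(\xi_{a'}>0)>0$, the infimum defining $I_k(a')$ is attained at some $t>0$, and then $I_k(a)>I_k(a')$. Otherwise $\xi_a<0$ almost surely, and $I_k(a)=1$. In both cases $b_kI_k(a)>1$. The claim follows from (B.2), Chernoff's bound and a union bound.

**Step 3: for $1<a<a_*$, the number of nodes with $a_i>a$ diverges in probability.** There are $k$ and $a'>a$ with $b_kI_k(a')<1$. Then $I_k(a')<1$, which forces $\mathbb P(\xi_{a'}\ge0)>0$ and hence $\mathbb P(\xi_a>0)>0$.

So $\xi_a$ takes both signs and has negative mean. The Legendre transform $\Lambda^*$ is therefore finite and continuous, and $\Lambda^*(0)=I_k(a)$. Since $\Lambda$ is finite and differentiable everywhere, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
$$
\mathbb P\Big(\sum_e\xi_{a,e}>0\Big)\ge\exp\big(-d_i^*(I_k(a)+o(1))\big). \tag{B.4}
$$

Within $\mathcal N_k$, the factor $\psi_i$ is proportional to $1/d_i^*$. By Assumption 2, there is thus a set $\mathcal I\subset\mathcal N_k$ of $n^{1-o(1)}$ nodes on which $d_i^*I_k(a)\le(1-c)\log n$. We may take $|\mathcal I|\le n/\log^2n$.

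For $i\in\mathcal I$, restrict the sum to edges leading out of $\mathcal I$. This does not change the limit (B.2), so (B.4) still holds. The restricted sums are independent, and so a diverging number of them are positive. Independently, each node has an edge into $\mathcal I$ with probability $O(1/\log n)$. By Markov's inequality, w.h.p. at least half of the nodes with a positive restricted sum have no such edge. These nodes have $a_i>a$.

**Step 4: the forest.** We have
$$
\mathbb P\Big(\max_i\sum_j(N_{ij}-1)_+\ge2\Big)=O(d^4/n).
$$
Also $\max_eW_e=o_P(\sqrt{\log n})$, because $\mathbb Ee^{tW^2}<\infty$ for all $t$. Hence there is a cutoff $\ell$ with $\log^{1/4}n\le\ell=o(\sqrt{\log n})$ such that the event
$$
\Omega=\Big\{\max_{i,j}A_{ij}\le\ell,\ \ \max_i\sum_j(N_{ij}-1)_+\le1\Big\}
$$
holds w.h.p. On $\Omega$, we have $\sum_j\psi_i\psi_jA_{ij}^2=q_i+o(1)$ uniformly.

Take $\zeta=0$, and fix $\eta\in(0,1/20)$ and $r\ge2$. Call $i$ *typical* if $q_i$ and $d_i/d_i^*$ are both within $\eta$ of $1$. Mark each node independently with probability $n^{-1/2}$. Let $U$ consist of the atypical nodes and the marked nodes.

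We check (A.3) with $p=M_{\max}$. On $\Omega$, edges among the boundedly many nodes of $G'$ change $q_i$ and $d_i/d_i^*$ by $o(1)$. An unmarked node of $\mathcal S$ must therefore deviate by $\eta/2$ using only its edges to nodes outside $G'$. These events are independent of each other and of $\{G'\subset G\}$. Each has probability at most $n^{-c(\eta)}$ by Chernoff's bound. So (A.3) holds for some $\sigma>0$. With (B.3), Lemmas A.5 and A.6 apply.

**Step 5: conclusion.** Use Lemma A.7 with $L=0$ and $\delta=o(1)$. A node of $U_{r-1}$ has at most $N_0$ neighbours in $U$, and these contribute $o(1)$ to $\alpha_i$ and to $a_i$. Its other neighbours are typical. By (B.3),
$$
(1-2\eta)a_i-o(1)\le\alpha_i\le(1+2\eta)a_i+o(1).
$$
In particular $|\alpha_i-1|\le5\eta$ for typical $i\in U_{r-1}$, so the lemma applies with $5\eta$ in place of $\eta$.

By Step 2, $\max_{i\in U}\alpha_i\le\bar a:=a_*+C\eta$ w.h.p. Part (a) with $\lambda=\max(1,\sqrt{\bar a-1})$ gives
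$$
t_1\le f(\sqrt{\bar a-1})+15\eta.
$$

A diverging number of nodes are both marked and typical. Part (b) with $a=1$ thus gives $t_{K+1}\ge2(1-10\eta)-o_r(1)$. If $a_*>2$, take any $a\in(2,a_*)$. The nodes found in Step 3 are then atypical and lie in a diverging number of trees. Part (b) gives
$$
t_{K+1}\ge(1-10\eta)f(\sqrt{a-1})-o_r(1).
$$
Apply Lemma A.6, and let $r\to\infty$, $\eta\to0$ and $a\uparrow a_*$. The final assertion of the theorem restates the condition $a_*\le2$. ∎

## C PROOF OF EXACT RECOVERY BY SCORE

We may assume $K\ge2$, and we work on the event (A.2). Put $E=A-M$, and let $E_i$ be its $i$th column. Let $\Xi$ contain the $K$ leading unit eigenvectors of $A$, and let $D$ be the diagonal matrix of their eigenvalues. These eigenvalues have size of order $d$, and all others are $O(\rho_nd)$. Put $P=\Xi\Xi^\top$, and let $\mu$ be its largest column norm, which is also the largest row norm of $\Xi$.

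### C.1 A Row-wise Bound

Obtain $A^{(i)}$ from $A$ by replacing row and column $i$ by their means. Define $P^{(i)}$ and $\mu_i$ from $A^{(i)}$ in the same way. Then $\|A^{(i)}-M\|\le\|E\|$ and $\mu_i\ge n^{-1/2}$.

The matrix $P^{(i)}$ is independent of $E_i$. Lemma A.1(ii) gives, w.h.p. for all $i$,
$$
\|P^{(i)}E_i\|\le C\big(\sqrt{d\log n/n}+\mu_i\log n\big)\le C\rho_nd\,\mu_i .
$$
By the Davis–Kahan $\sin\Theta$ theorem,
$$
\|P-P^{(i)}\|\le\frac Cd\|(A-A^{(i)})P^{(i)}\|\le\frac Cd\big(\|P^{(i)}E_i\|+\|E_i\|\mu_i\big)\le C\rho_n\mu_i .
$$
It follows that $\mu_i\le2\mu$ and $\|PE_i\|\le C\rho_nd\,\mu$.

In the identity $\Xi=M\Xi D^{-1}+E\Xi D^{-1}$, the rows of the two terms therefore have norms $O(n^{-1/2})$ and $O(\rho_n\mu)$. Hence $\mu=O(n^{-1/2})$. By the block form of $M$, there are vectors $v_1,\dots,v_K\in\mathbb R^K$ such that, uniformly for $i\in\mathcal N_k$,
$$
\Xi_{i\cdot}=\frac{\theta_i}{(\sum_{j\in\mathcal N_k}\theta_j^2)^{1/2}}\,v_k^\top+o(n^{-1/2}). \tag{C.1}
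$$
Since $\Xi^\top\Xi=I$, we have $\sum_kv_kv_k^\top=I+o(1)$. So the $v_k$ are asymptotically orthonormal.

### C.2 Proof of Lemma A.8

Hopf's (1963) inequality for matrices with positive entries states that
$$
|\lambda_2(M)|\le\frac{M_{\max}-M_{\min}}{M_{\max}+M_{\min}}\,\lambda_1(M).
$$
With (A.2), this shows that the leading eigenvalue of $A$ is simple and strictly dominant. By the Perron–Frobenius theorem we may take $u_1\ge0$.

Now $\|u_1\|_1\ge1/\|u_1\|_\infty\ge c\sqrt n$. So every entry of $Mu_1/\lambda_1(A)$ is at least $cn^{-1/2}$, which means that $v_k(1)\ge c$ for every $k$.

Let $z_k$ be $v_k/v_k(1)$ with its first coordinate removed. By (C.1), the SCORE point of each $i\in\mathcal N_k$ is within $o(1)$ of $z_k$, uniformly in $i$. Asymptotic orthonormality gives $\|z_k-z_l\|\ge1$ for $k\ne l$ and large $n$.

The true partition has $K$-means cost $o(n)$, and each community has at least $c_0n$ nodes. An optimal solution must therefore place one center within $o(1)$ of each $z_k$. Assigning each point to its nearest center returns the true partition. ∎
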